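# Kriging Across a Hole Under Stick-Breaking Spectra on Spheres: Three Rates and the Role of Great Circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porcu et al. (2021) place a GEM$(\alpha,\vartheta)$ prior on the Schoenberg coefficients of an isotropic correlation function on a sphere. We ask how well the resulting Gaussian field can be predicted at the centre of a hole of radius $r\to0$. The field is observed without noise everywhere else, except on a fixed open set $U$ away from the hole. Let $0<\alpha<1$ and $\nu=(1-\alpha)/\alpha$. For almost every draw of the untruncated spectrum, the kriging variance given that spectrum has order $r^\nu$ if every great circle through the site meets $U$. It has order $\{r/\log(1/r)\}^\nu$ if $U$ is nonempty and some such circle avoids its closure. It equals $r^{\nu+1/\nu+o(1)}$ if $U$ is empty. In the remaining, tangential, configurations we show that it lies between the first two rates. Thus arbitrarily remote data can change the order of the error, and the last exponent is at least two however rough the field is. The rates persist for finite designs with a sufficiently small polynomial mesh. A change in the stick-breaking parameters removes the effect.

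**Keywords:** geometric control, great circle, kriging, local nondeterminism, screening effect, stick-breaking.

## 1 Introduction

Global data sets have gaps, such as polar caps, oceans and clouds. Filling them is one of the main uses of a correlation function, so it matters what a prior on correlation functions says about this task.

### 1.1 Context and State of the Art

Porcu et al. (2021) model the Schoenberg coefficients of a correlation function on $\mathbb S^d$ by a stick-breaking sequence, and in particular by the GEM sequence of Pitman and Yor (1997). They study the support of the prior, its Hölder regularity and its posterior. Prediction is assessed numerically.

For familiar models, regularity determines the order of the prediction error. If the coefficients are comparable to $n^{-1-\nu}$, the kriging variance at the centre of a hole of radius $r$ has order $r^\nu$, whatever is observed far away. GEM coefficients decay like a power too. However, the prior ties the $n$th stick to the $n$th frequency, and each stick carries its own Gamma factor with shape $1-\alpha<1$. These factors have a finite mean, so they average out of the variogram. Their reciprocals have an infinite mean. We ask what this does to prediction.

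### 1.2 Prediction Across Holes: Literature Review

Lower bounds on the variance in a hole are known as strong local nondeterminism (Pitt, 1978). The closest earlier result is Theorem 6 of Lan, Marinucci and Xiao (2018). On $\mathbb S^2$ it gives the lower bound $r^\nu$, up to a constant, when the coefficients lie between two multiples of $n^{-1-\nu}$. Lu, Ma and Xiao (2023) treat compact two-point homogeneous spaces. In Euclidean space, Luan and Xiao (2012) allow discrete spectra, under a lower bound on the spectral mass of cubes of a fixed size. GEM sequences almost surely violate both the termwise and the blockwise lower bounds.

The near irrelevance of remote data is called the screening effect (Stein, 2002). Stein (2011) discusses irregular spectra for which it fails, including the triangular covariance, where remote data reduce the variance by a constant factor. We know of no earlier result in which great circles through the site determine the order of a kriging variance.

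Several of our ideas come from elsewhere. Duality with bump functions is used by Pitt and by Lan et al. The condition that every great circle meet $U$ is a one-point version of the geometric control condition for waves (Bardos, Lebeau and Rauch, 1992). Our cancellation of unfavourable frequencies is in the spirit of the moment method of Fattorini and Russell (1971). Anomalous exponents caused by nonintegrable reciprocals are familiar from random conductance models (Kawazu and Kesten, 1984).

### 1.3 Our contribution

The results concern noiseless prediction given the untruncated spectrum.

- **(a) Three rates.** For $0<\alpha<1$ we find the almost sure rate of the kriging variance in every dimension, for all fixed unobserved sets away from the site except tangential ones. Two of the rates are exact up to constants, and the third is exact in its exponent.
- **(b) Rough but predictable fields.** With a single hole, the exponent is $(1-\alpha)/\alpha+\alpha/(1-\alpha)$. The usual nondeterminism bound and the screening effect both fail by a power of $r$.
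- **(c) Finite designs and posterior draws.** The rates hold for sufficiently fine finite designs, and for draws from the posterior given a finite sample.
- **(d) A remedy.** If the first Beta parameter of the sticks exceeds one, the rate is $r^\nu$ for every such unobserved set.

Section 2 gives the background. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows Section 4.

## 2 Mathematical Background

### 2.1 Spectral Representations and Kriging on Spheres

Fix an integer $d\ge1$. Let $\theta$ be the great circle distance on $\mathbb S^d$ and $\sigma$ the uniform probability measure. Let $c_n$ be the Gegenbauer polynomial of degree $n$ for $\mathbb S^d$, with $c_n(1)=1$. Write $\Pi_n$ for the projection onto spherical harmonics of degree $n$. Their dimension $D_n$ is nondecreasing and comparable to $(n+1)^{d-1}$, and $\Pi_n$ has kernel $D_nc_n(y\cdot y')$.

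Given a positive probability sequence $B=(B_n)_{n\ge0}$, let $Z$ be the centred Gaussian field with covariance
$$\psi(\theta)=\sum_{n\ge0}B_nc_n(\cos\theta)$$
(Schoenberg, 1942). Its complexified reproducing kernel Hilbert space has norm
$$\|f\|_B^2=\sum_{n\ge0}D_n\|\Pi_nf\|_2^2/B_n .$$
Since $|\Pi_nf(y)|^2\le D_n\|\Pi_nf\|_2^2$, every bounded sequence $(m_n)$ satisfies
$$\sum_n|m_n\Pi_nf(y)|\le\|f\|_B\Big(\sum_n|m_n|^2B_n\Big)^{1/2}.\tag{1}$$
In particular $|f|\le\|f\|_B$.

Fix a site $x$. The kriging variance from a set $K$ is
$$V(K)=\operatorname{Var}\{Z(x)\mid B,\ Z(y),\,y\in K\}=\sup\{|f(x)|^2:\|f\|_B\le1,\ f|_K=0\}.\tag{2}$$
The second equality is the dual formula for the distance to a subspace of a Hilbert space.

Let $U$ be an open set whose closure does not contain $x$. The hole and the observed region are
$$\mathcal C_r=\{y:\theta(x,y)<r\},\qquad K_r=\mathbb S^d\setminus(U\cup\mathcal C_r).$$

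### 2.2 Stick-Breaking Spectra

For $a,b,\nu>0$, let
$$B_n=W_n\prod_{j<n}(1-W_j),\qquad W_n\sim\operatorname{Beta}(a,\,b+an/\nu)\ \text{ independent},\tag{3}$$
and put $\kappa=(1-a)/a$. The GEM$(\alpha,\vartheta)$ prior with $0<\alpha<1$ and $\vartheta>-\alpha$ is the case
$$a=1-\alpha,\qquad b=\vartheta+\alpha,\qquad\nu=(1-\alpha)/\alpha,\qquad\kappa=1/\nu .$$

The next statement is a routine consequence of Beta–Gamma algebra.

**Proposition 1.** *The sequence (3) can be constructed with independent Gamma$(a,1)$ variables $G_n$ and a random $S\in(0,\infty)$ such that, almost surely,*
$$B_n=S\,n^{-1-\nu}G_n\{1+o(1)\}.$$

Proposition 4 of Porcu et al. (2021) states a pure power asymptotic, without the factor $G_n$. Such an asymptotic holds for the ranked GEM weights (Pitman, 2006), but not in stick-breaking order. Our results rest on this difference.

Below, $\asymp$ means that a ratio is bounded above and below by positive constants. Constants may depend on the realized spectrum and on $d$, $x$ and $U$, but never on $r$.

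## 3 Prediction Under Stick-Breaking Spectra

### 3.1 The Three Rates

**Theorem 2.** *Let $B$ follow (3) with $0<a<1$. With probability one, the following hold as $r\to0$, for every $d\ge1$, every $x\in\mathbb S^d$ and every open $U$ with $x\notin\overline U$.*

1. *If every great circle through $x$ meets $U$, then $V(K_r)\asymp r^\nu$.*
2. *If $U\ne\emptyset$ and some great circle through $x$ is disjoint from $\overline U$, then*
$$V(K_r)\asymp\Big(\frac r{\log(1/r)}\Big)^{\nu}.$$
3. *If $U=\emptyset$, then $V(K_r)=r^{\nu+\kappa+o(1)}$.*

*The upper bound in case 1 and the lower bound in case 2 hold for every nonempty $U$.*

Here are four examples.

- On the circle, removing any fixed arc away from $x$ changes the exponent from $\nu+\kappa$ to $\nu$.
- If only a fixed cap about $x$, of radius less than $\pi$, is available, then $U$ contains $-x$ and case 1 applies. Adding the rest of the sphere multiplies the variance by $r^{\kappa+o(1)}$.
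- Let $d\ge2$, and let $U$ be a second hole, of fixed radius less than $\pi/2$. Case 1 applies if it covers $-x$. Case 2 applies if $-x\notin\overline U$.
- Suppose the whole band from $57^\circ$S to $70^\circ$N is observed. This is the band used by Porcu et al. (2021), before their restriction to land. Sites less than $57^\circ$ from the equator fall under case 2. Sites strictly between $57^\circ$N and $70^\circ$N fall under case 1.

Informally, some degrees have such small variance that the field is nearly absent from them. Each such degree gives an almost exact linear relation along every great circle. The relation helps at $x$ only if the rest of the circle is observed. With all circles available, the gain is the harmonic mean of about $1/r$ Gamma variables, which is roughly $r^\kappa$. With only an open set of circles, the information must be continued analytically to the other directions. This succeeds up to frequencies of order $\log(1/r)/r$.

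A continuum of observations is not needed.

**Proposition 3.** *Let $0<a<1$. There is $M'=M'(d,a,\nu)$ with the following property. Theorem 2 remains true with $K_r$ replaced by any sets $X_r\subset K_r$, finite or not, such that each point of $K_r$ is within distance $r^{M'}$ of $X_r$.*

### 3.2 Consequences Under GEM Specifications

**Corollary 4.** *Let $B\sim\operatorname{GEM}(\alpha,\vartheta)$ with $0<\alpha<1$. Almost surely,*
$$\lim_{r\to0}\frac{\log V(\mathbb S^d\setminus\mathcal C_r)}{\log r}=\frac{1-\alpha}{\alpha}+\frac{\alpha}{1-\alpha}.\tag{4}$$
*If $\alpha>1/3$, then also $1-\psi(r)\asymp r^{(1-\alpha)/\alpha}$. These statements, Theorem 2 and Proposition 3 also hold almost surely under the posterior given observations at finitely many distinct sites.*

The exponent (4) is at least two, and it is unchanged when $\alpha$ is replaced by $1-\alpha$. As $\alpha\to1$, the variogram exponent tends to zero while (4) tends to infinity. For example, $\alpha=0.9$ gives a variogram of order $r^{1/9}$ and a kriging variance $r^{9+1/9+o(1)}$. The corollary also shows that the Hölder threshold for $\alpha>1/3$ is $(1-\alpha)/\alpha$. Proposition 6 of Porcu et al. (2021) prints its reciprocal.

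The effect is caused by the first Beta parameter, which is below one for every GEM prior with $\alpha>0$.

**Proposition 5.** *Let $B$ follow (3) with $a>1$. With probability one, $V(K_r)\asymp r^\nu$ for every $d$, $x$ and open $U$ with $x\notin\overline U$, including $U=\emptyset$.*

These priors allow any $\nu>0$. They still have full support, by Theorem 1 of Porcu et al. (2021).

## 4 Conclusion and Discussion

A typical GEM correlation function with $0<\alpha<1$ makes the order of a local prediction error depend on data at the other side of the sphere. A modeller who does not intend this can take $a>1$ in (3).

The results describe the infinite series given $B$. They do not describe its finite truncations, or the predictive variance after $B$ is integrated out. We have not treated $\alpha=0$ or $a=1$, and we have not optimized the mesh in Proposition 3. We have not identified the $o(1)$ term in case 3. Finally, suppose every great circle through $x$ meets $\overline U$ but one of them misses $U$. For these tangential configurations we have only the two bounds at the end of Theorem 2.

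## Supplementary Material

Throughout, $r$ is small and $C$ denotes constants that do not depend on $r$, on the scale $N$ or on the function being estimated.

### Part A. The Spectrum

**Proof of Proposition 1.** Write $W_n=G_n/(G_n+G_n')$, where all variables are independent and $G_n'$ is Gamma with shape $b+an/\nu$. Then
$$B_n=\frac{G_n}{G_n'}\prod_{j\le n}(1-W_j).$$
Gamma tail bounds and Borel–Cantelli give $G_n'/n\to a/\nu$. By the digamma and trigamma expansions, $-\log(1-W_j)$ has mean $\nu/j+O(j^{-2})$ and variance $O(j^{-2})$. Kolmogorov's convergence criterion shows that $n^\nu\prod_{j\le n}(1-W_j)$ has a positive finite limit. ∎

**Lemma A.1.** *Almost surely, $B_n\asymp(n+1)^{-1-\nu}G_n$, and the following hold for all $N\ge1$ and $\varepsilon>0$.*

*(A1) For $q>\nu$, $\sum_nB_n\min\{1,(n/N)^q\}\le CN^{-\nu}$.*

*(A2) $\sum_{n\le N}G_n^{-1}$ is at most $CN^{1+\kappa+\varepsilon}$ if $a<1$, and at most $CN$ if $a>1$.*

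*(A3) Let $a<1$ and fix $q>0$. For all large integers $\ell$ and all $1\le j\le\ell^q$, the block $[j\ell,(j+1)\ell)$ contains an $n$ with $G_n\le\ell^{-1-\kappa+\varepsilon}$.*

*Proof.* The strong law gives $\sum_{n\le N}G_n\le CN$, and dyadic summation gives (A1).

We have $P(G_n\le t)\asymp t^a$ for $t\le1$, so $EG_n^{-p}<\infty$ for $p<a$. For $0<p\le1$ with $p<a$,
$$\Big(\sum_{n\le N}G_n^{-1}\Big)^p\le\sum_{n\le N}G_n^{-p}\le CN.$$
Since $1/a=1+\kappa$, this gives (A2).

For small $\varepsilon$, a given block violates (A3) with probability at most $\exp(-\ell^{a\varepsilon}/C)$. Borel–Cantelli finishes the proof. Countably many values of the auxiliary parameters suffice. ∎

By (A2), $1/B_n$ grows at most polynomially. Hence there is an integer $k_0$ such that, in terms of Sobolev norms,
$$\|f\|_B\le C\|f\|_{H^{k_0}}.\tag{5}$$

Say that a family of sequences $(p_n)_{n\ge0}$ has *scale* $N\ge1$ if $|p_n|\le C_qN^{-1}(1+n/N)^{-q}$ for every $q$. Suppose $y_n\ge0$ and $\sum_{n\le m}y_n\le Cm^s$ for all $m\ge1$. Dyadic summation then gives
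$$\sum_n|p_n|^2(n+1)^{1+\nu}y_n\le CN^{\nu+s-1}.\tag{6}$$

### Part B. Harmonics Attached to Great Circles

Let $\mathbb T=\{v\in\mathbb S^d:v\cdot x=0\}$, with uniform probability measure $dv$. Put
$$\gamma_v(t)=x\cos t+v\sin t,\qquad z_v(y)=y\cdot x+i\,y\cdot v .$$
Then $|z_v|\le1$, with equality exactly on the great circle $\gamma_v$. Also $|z_v-1|\le r$ on $\mathcal C_r$, and
$$|y-\gamma_v(t)|^2=2-2\operatorname{Re}\{e^{-it}z_v(y)\}\le2|1-e^{-it}z_v(y)|.\tag{7}$$

Since $(x+iv)\cdot(x+iv)=0$, the function $z_v^n$ is a spherical harmonic of degree $n$. Define
$$R_n\chi=\int_{\mathbb T}\chi(v)z_v^n\,dv.$$
By symmetry, $R_n1(y)=c_n(x\cdot y)$. This is Laplace's formula.

**Lemma B.1.** *We have $\|R_n\chi\|_2^2\le\|\chi\|_2^2/D_n$. Consequently*
$$\Big\|\sum_np_nR_n\chi\Big\|_B^2\le\|\chi\|_\infty^2\sum_n\frac{|p_n|^2}{B_n},\tag{8}$$
$$\int_{\mathbb T}\Big|\int fz_v^n\,d\sigma\Big|^2dv\le\frac{B_n}{D_n^2}\|f\|_B^2.\tag{9}$$

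*Proof.* For a standard Gaussian vector $\xi$, Wick's formula gives
$$E\,\{(x+iv)\cdot\xi\}^n\{(x-iw)\cdot\xi\}^n=n!\,(1+v\cdot w)^n.$$
By homogeneity, the kernel $\int z_v^n\overline{z_w^n}\,d\sigma$ is a positive multiple of $(1+v\cdot w)^n$. It is therefore nonnegative and symmetric. Its integral in $w$ does not depend on $v$, so it equals $\|R_n1\|_2^2=1/D_n$. Schur's test proves the first claim. Then (8) is immediate, and (9) follows by duality. ∎

Let $d\ge2$, let $P$ be a polynomial of degree at most $L$ on $\mathbb T$, and let $w\in\mathbb T$. The average $P_w(s)$ of $P$ over $\{v:v\cdot w=s\}$ is a polynomial of degree at most $L$ in $s$, because odd powers of $\sqrt{1-s^2}$ average to zero. For continuous $F$,
$$\int_{\mathbb T}P(v)F(v\cdot w)\,dv=C_d\int_{-1}^1P_w(s)F(s)(1-s^2)^{(d-3)/2}\,ds.\tag{10}$$

**Lemma B.2.** *Let $d\ge2$ and let $\Gamma\subset\mathbb T$ be nonempty and open. There is $A\ge2$ such that $|\int P\,dv|\le A^{L+1}\|P\|_{L^2(\Gamma)}$ for all $L$ and all such $P$.*

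*Proof.* Choose $w$ and a nondegenerate compact interval $I\subset(-1,1)$ with $\{v:v\cdot w\in I\}\subset\Gamma$. Jensen's inequality gives $\|P_w\|_{L^2(I)}\le C\|P\|_{L^2(\Gamma)}$. Expand $P_w$ in the orthonormal Legendre polynomials of $I$. On $[-1,1]$ these grow at most exponentially in their degree. Now use (10) with $F=1$. ∎

### Part C. Lower Bounds

By (2), it suffices to construct functions of small norm that vanish on $K_r$ and are bounded away from zero at $x$.

#### C.1 A bump

Take a smooth function $\beta$ with $\beta(0)=1$ and $\beta=0$ on $[1/4,\infty)$. Set
$$f_r(y)=\beta\{(1-x\cdot y)/r^2\}.$$
Then $f_r(x)=1$ and $f_r$ vanishes off $\mathcal C_r$. We have $f_r=\sum p_nR_n1$, where $p_n=D_n\int f_r(y)c_n(x\cdot y)\,d\sigma$.

Since $\|\Delta^qf_r\|_1\le C_qr^{d-2q}$, integration by parts gives $|p_n|\le C_qD_nr^d(1+nr)^{-2q}$. Thus $p$ has scale $1/r$. By (6), (8) and (A2),
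$$\|f_r\|_B^2\le Cr^{-\nu-\kappa-\varepsilon}\quad(a<1),\qquad\|f_r\|_B^2\le Cr^{-\nu}\quad(a>1).$$
This proves the lower bounds in case 3 and in Proposition 5.

#### C.2 Cancelling the small coefficients inside $U$

For the rest of Part C, let $a<1$. The next lemma is the main step. It removes the factor $N^{\kappa}$ from the squared norm by changing a function only on $U$.

**Lemma C.1.** *On an event of probability one, independent of the choice of $d$, $x$ and $U$, the following holds. If $\gamma_{v_0}$ meets $U$, then $v_0$ has an open neighbourhood $\mathbb T_0$ with this property. For every $p$ of scale $N$, and every measurable $\chi:\mathbb T\to[0,1]$ vanishing off $\mathbb T_0$, there is a continuous $h$ vanishing off $U$ such that*
$$\Big\|\sum_np_nR_n\chi-h\Big\|_B\le CN^{\nu/2}.$$

*Proof.* Let $y_0=\gamma_{v_0}(t_0)\in U$. Choose a rational $\delta\in(0,1)$ with $\{y\in\mathbb S^d:|y-y_0|<4\delta\}\subset U$. Put
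$$\mathbb T_0=\{v:|v-v_0|<\delta\},\qquad J=(t_0-\delta,t_0+\delta).$$

*Step 1: random kernels.* Fix $g\in C_c^\infty(-\delta,\delta)$ with $\int g=1$ and
$$\Big|\int g(t)e^{-ijt}\,dt\Big|\le Ce^{-|j|^{1/2}}.$$
Any compactly supported Gevrey function of order $3/2$ has this decay.

Extend $(G_n)$ to an independent, identically distributed sequence indexed by $\mathbb Z$. Define
$$E_m=\{k\ne0:G_{m+k}<|k|^{-4/a}\},\qquad Q_m(j)=\prod_{k\in E_m}(1-j/k).$$
Since $P(k\in E_m)\le Ck^{-4}$, every $E_m$ is almost surely finite. The function $g_m=Q_m(-i\,d/dt)\,g(\cdot-t_0)$ is supported in $J$. Let
$$\varphi_m(n)=\int g_m(t)e^{-i(n-m)t}\,dt=Q_m(n-m)\int g(t-t_0)e^{-i(n-m)t}\,dt.$$
Then $\varphi_m(m)=1$, and
$$n\ne m,\quad\varphi_m(n)\ne0\quad\Longrightarrow\quad G_n^{-1}\le|n-m|^{4/a}.\tag{11}$$

By independence,
$$E|Q_0(j)|^2\le\prod_{k\ne0}\{1+Ck^{-4}(1+j^2/k^2)\}\le C\prod_{k\ne0}(1+Cj^2k^{-6})\le Ce^{C|j|^{1/3}}.$$
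The last step compares the logarithm of the product with $\int_0^\infty\log(1+Cj^2s^{-6})\,ds$. Therefore the stationary sequence
$$Y_m=\sum_{j\in\mathbb Z}e^{|j|^{1/2}}|\varphi_m(m+j)|^2$$
has finite mean. The ergodic theorem gives, almost surely,
$$\sum_{m=0}^nY_m\le C(n+1)\qquad(n\ge0).\tag{12}$$
The $Y_m$ depend on the geometry only through the rational number $\delta$, so one event serves for all geometries. Fourier inversion and (12) also give
$$\|g_m\|_{C^2}\le CY_m^{1/2}\le C(m+1)^{1/2}.\tag{13}$$

*Step 2: cancellation.* For $n\ge0$, put $\tilde p_n=\sum_{m\ge0}p_m\varphi_m(n)$. By (12), this sequence decays faster than any power of $n$. The diagonal term cancels in $p_n-\tilde p_n$. Hence (11) and Cauchy–Schwarz give
$$\frac{|p_n-\tilde p_n|^2}{G_n}\le C\sum_{m\ge0,\,m\ne n}|p_m|^2|\varphi_m(n)|^2|n-m|^{2+4/a}.$$
Multiply by $(n+1)^{1+\nu}\le(m+1)^{1+\nu}(1+|n-m|)^{1+\nu}$ and sum over $n$. By (6) and (12),
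$$\sum_n\frac{|p_n-\tilde p_n|^2}{B_n}\le C\sum_m|p_m|^2(m+1)^{1+\nu}Y_m\le CN^\nu.\tag{14}$$

*Step 3: localization.* Let $h_0=\sum\tilde p_nR_n\chi$. Suppose $|y-y_0|\ge3\delta$, $v\in\mathbb T_0$ and $t\in J$. Then $|y-\gamma_v(t)|\ge\delta$, so (7) gives $|1-e^{-it}z_v(y)|\ge\delta^2/2$. Summing a geometric series, with an Abel limit when $|z_v(y)|=1$, yields
$$h_0(y)=\sum_{m\ge0}p_m\int_{\mathbb T_0}\chi(v)\int_J\frac{g_m(t)e^{imt}}{1-e^{-it}z_v(y)}\,dt\,dv.$$
Integrate by parts twice in $t$ when $m\ge1$. By (13), the inner integral and its $y$-derivatives up to order $k_0$ are $O\{(m+1)^{-3/2}\}$. Since $|p_m|\le C$, these derivatives of $h_0$ are bounded on $\{|y-y_0|\ge3\delta\}$, uniformly in $N$.

Choose a smooth $\zeta$ equal to $0$ for $|y-y_0|\le3\delta$ and to $1$ for $|y-y_0|\ge4\delta$. By (5), $\|\zeta h_0\|_B\le C$. The function $h=(1-\zeta)h_0$ vanishes off $U$, and
$$\sum p_nR_n\chi-h=\sum(p_n-\tilde p_n)R_n\chi+\zeta h_0.$$
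Now apply (8) and (14). ∎

**Lower bound in case 1.** By compactness, $\mathbb T$ has a finite measurable partition whose parts lie in neighbourhoods supplied by Lemma C.1. Apply the lemma to the indicator of each part, with the coefficients of $f_r$. Subtract the resulting functions $h$ from $f_r$. The difference vanishes on $K_r$, equals one at $x$, and has norm at most $Cr^{-\nu/2}$. ∎

#### C.3 The lower bound for every nonempty $U$

For $d=1$, case 1 already applies, so let $d\ge2$. Some great circle $\gamma_{v_0}$ meets $U$. Take $\mathbb T_0$ from Lemma C.1. We construct a bump that uses almost exclusively the directions in $\mathbb T_0$.

For a large constant $M_0$, set
$$L=\lceil M_0\log(1/r)\rceil,\qquad\ell=\lceil70/r\rceil,\qquad N=\ell L.$$
Let $\tau(v)=(1+v\cdot v_0)/2$, and fix $\eta\in(0,1/2)$ with $\{\tau\ge1-2\eta\}\subset\mathbb T_0$. Define
$$\chi(v)=P\{\operatorname{Bin}(L,\tau(v))\ge(1-\eta)L\}.$$
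This is a polynomial of degree at most $L$, with values in $[0,1]$. By Hoeffding's inequality, $\chi\le e^{-2\eta^2L}$ off $\mathbb T_0$. By the same inequality, $\chi\ge1/2$ on $\{\tau\ge1-\eta/2\}$ for large $L$.

With $\Lambda_k(z)=k^{-1}\sum_{j=0}^{k-1}z^j$, put
$$\Phi(z)=\Lambda_N(z)\Lambda_\ell(z)^L=\sum p_nz^n.$$
Then $0\le p_n\le1/N$, $\sum p_n=1$, and $p_n=0$ for $n>2N$. So $p$ has scale $N$. Moreover,
$$|\Phi(z)|\le\Big(\frac2{\ell|1-z|}\Big)^L\qquad(|z|\le1).\tag{15}$$
Let $f^*=\sum p_nR_n\chi=\int\chi(v)\Phi(z_v)\,dv$. Then $f^*(x)=\int\chi\,dv\ge1/C$.

We claim that
$$|f^*(y)|\le Ce^{-L}\qquad\text{whenever }\theta=\theta(x,y)\ge r/2.\tag{16}$$
If $\theta\ge\pi/4$, then $|1-z_v(y)|\ge1/4$, and (15) suffices. Otherwise write $y=x\cos\theta+w\sin\theta$. By (10),
$$f^*(y)=C_d\int_{-1}^1\chi_w(s)\,\Phi(\cos\theta+is\sin\theta)\,(1-s^2)^{(d-3)/2}\,ds.$$
Deform the path to the semicircle $s=e^{i\phi}$, $0\le\phi\le\pi$. The integrand is holomorphic in the upper half disc, and its endpoint singularities are integrable.

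On the semicircle, Bernstein's inequality for polynomials bounded on $[-1,1]$ gives $|\chi_w(s)|\le(1+\sqrt2)^L\le3^L$. The point $z=\cos\theta+is\sin\theta$ satisfies
$$|z|^2=1-\sin2\theta\sin\phi\le1,\qquad|1-z|\ge\sin\theta-(1-\cos\theta)\ge\theta/2\ge r/4.$$
By (15), $|\chi_w(s)\Phi(z)|\le(24/70)^L\le e^{-L}$. This proves (16).

Choose a smooth $\omega$ equal to $0$ on $\mathcal C_{r/2}$ and to $1$ off $\mathcal C_r$, with derivatives of order $k$ of size $O(r^{-k})$. Derivatives of $f^*$ of order $k$ are $O(N^k)$. Hence (5), (16) and interpolation between $L^2$ and $H^{2k_0}$ give
$$\|\omega f^*\|_B\le Ce^{-L/2}N^{k_0}.$$
By (6), (8) and (A2),
$$\Big\|\sum p_nR_n(\chi1_{\mathbb T\setminus\mathbb T_0})\Big\|_B\le Ce^{-2\eta^2L}N^{(\nu+\kappa+1)/2}.$$
Both right sides stay bounded as $r\to0$ if $M_0$ is large enough.

Apply Lemma C.1 to $\chi1_{\mathbb T_0}$ to obtain $h$. The function $(1-\omega)f^*-h$ vanishes on $K_r$, is at least $1/C$ at $x$, and has norm at most $CN^{\nu/2}$. Thus $V(K_r)\ge N^{-\nu}/C$, with $N\asymp\log(1/r)/r$. ∎

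### Part D. Upper Bounds

We bound $|f(x)|$ under the assumptions
$$\|f\|_B\le1,\qquad|f|\le r^M\ \text{ on }K_r,\tag{17}$$
where $M=d(1+|\kappa|/\nu)+\nu+|\kappa|+1$. By (2), this bounds $V(K_r)$. The slack in (17) will give Proposition 3.

#### D.1 A bound valid for every $U$

Fix an integer $k>\nu/4$ and put $u=1-\cos3r$. Define $\theta_j$ by $\cos\theta_j=1-ju$ for $0\le j\le k$. Averaging over the points at distance $\theta_j$ multiplies $\Pi_nf$ by $c_n(1-ju)$. Markov's inequality gives $|c_n^{(k)}|\le n^{2k}$ on $[-1,1]$, so
$$\Big|\sum_{j=0}^k(-1)^j\binom kjc_n(1-ju)\Big|\le C\min\{1,(nr)^{2k}\}.$$
By (1) and (A1), the corresponding alternating sum of averages of $f$, about any point $y$, is $O(r^{\nu/2})$.

The term $j=0$ is $f(y)$. If $y\in\mathcal C_r$, all the other averages are taken inside $K_r$, because $3r\le\theta_j\le Cr$. Therefore
$$|f|\le Cr^{\nu/2}\quad\text{on }\mathcal C_r.\tag{18}$$
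This proves $V(K_r)\le Cr^\nu$ for every $U$. It completes case 1 and Proposition 5.

From now on $a<1$. Put
$$F_n(v)=\int_{\mathcal C_r}fz_v^n\,d\sigma,\qquad s_n=\int_{\mathbb T}F_n\,dv=\int_{\mathcal C_r}f(y)c_n(x\cdot y)\,d\sigma,\qquad\lambda=r^{d+\nu/2}.$$
By (18) and $|z_v-1|\le r$,
$$\int_{\mathcal C_r}|f|\,d\sigma\le C\lambda,\qquad|s_{n+1}-s_n|\le C\lambda r.\tag{19}$$

#### D.2 Case 2

Here necessarily $d\ge2$. By compactness, there are a nonempty open set $\Gamma\subset\mathbb T$ and $\rho<1$ such that $|z_v|\le\rho$ on $U$ for all $v\in\Gamma$. Split the sphere into $\mathcal C_r$, $U$ and $K_r$. Then (9) gives
$$\|F_n\|_{L^2(\Gamma)}\le B_n^{1/2}/D_n+\rho^n+r^M.$$

Choose $\varepsilon\in(0,1/2)$ so small that
$$(1-\varepsilon)\{d+\nu/2+(\kappa-\varepsilon)/2\}\ge d+\nu/2+\kappa/4.$$
Let $\ell=\lfloor r^{-1+\varepsilon}\rfloor$. For $1\le j\le\ell$, take $n_j\in[j\ell,(j+1)\ell)$ as in (A3). Then $B_{n_j}^{1/2}/D_{n_j}\le C\ell^{-d-\nu/2-(\kappa-\varepsilon)/2}$, and so
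$$\|F_{n_j}\|_{L^2(\Gamma)}\le C\lambda r^{\kappa/4}.\tag{20}$$

Next we pass from $\Gamma$ to all directions. With $A$ from Lemma B.2, put
$$L=\Big\lfloor\frac{\kappa\log(1/r)}{8\log A}\Big\rfloor,\qquad N=\Big\lfloor\frac L{16eAr}\Big\rfloor.$$
Expand $(y\cdot x+i\,y\cdot v)^n$ binomially in the definition of $F_n$. The term of degree $q$ in $v$ is bounded by $C\lambda(nr)^q/q!$. If $n\le4N$ and $q>L$, this is at most $C\lambda(4A)^{-q}$. Hence $F_n$ is uniformly within $C\lambda(4A)^{-L}$ of a polynomial of degree at most $L$.

Lemma B.2 and (20) now give
$$|s_{n_j}|\le C\lambda(r^{\kappa/8}+4^{-L})\qquad(n_j\le4N).$$
Every $n\le2N$ is within $2\ell$ of one of these $n_j$. By (19), there is $\varepsilon'>0$ such that
$$|s_n|\le C\lambda r^{\varepsilon'}\qquad(0\le n\le2N).\tag{21}$$

Take a smooth $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let
$$k_N(y)=\sum_n\beta(n/N)D_nc_n(x\cdot y).$$
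The standard localization estimate (Dai and Xu, 2013, Section 2.6) states that, for every $q$,
$$|k_N(y)|\le C_qN^d\{1+N\theta(x,y)\}^{-q}.$$
By (1) and (A1), $|f(x)-\int fk_N\,d\sigma|\le CN^{-\nu/2}$.

It remains to bound the integral. By (21), the part over $\mathcal C_r$ is at most $CN^d\lambda r^{\varepsilon'}\le CL^dr^{\nu/2+\varepsilon'}$. The part over $U$ is smaller than every power of $1/N$. The part over $K_r$ is $O(r^M)$. All three are $O(N^{-\nu/2})$. Since $N\asymp\log(1/r)/r$, case 2 is proved. ∎

#### D.3 Case 3

Now $U=\emptyset$, so
$$|\Pi_nf(x)-D_ns_n|\le D_nr^M.\tag{22}$$
Fix a small $\varepsilon>0$ and an integer $k$ with $\varepsilon k\ge M$. Put
$$\ell=\lfloor r^{-1+\varepsilon}\rfloor,\qquad N=\lceil r^{-1-\kappa/\nu}\rceil.$$
For $1\le j\le N/(2\ell)+k$, choose $n_j\in[2j\ell,(2j+1)\ell)$ as in (A3). These integers are at least $\ell$ apart, and they are all $O(N)$.

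If $|z|\le1$ and $|z-1|\le r$, Taylor's formula gives
$$z^m=\sum_{q<k}\binom mq(z-1)^q+O\{(mr)^k\}.$$
Insert this in $z_v^{n+m}=z_v^nz_v^m$. It follows that, on any range of at most $(2k+1)\ell$ consecutive indices, $s_n$ is within $Cr^M$ of a polynomial in $n$ of degree less than $k$.

Let $n\le N$ lie in $[2(j-1)\ell,2j\ell)$. Lagrange interpolation at $n_j,\dots,n_{j+k-1}$ has bounded weights, so
$$|s_n|\le C\sum_{i=0}^{k-1}|s_{n_{j+i}}|+Cr^M.$$
Multiply by $D_n\le D_{n_{j+i}}$, sum over $n$, and use (22). This gives
$$\sum_{n\le N}|\Pi_nf(x)|\le C\ell\sum_j|\Pi_{n_j}f(x)|+CN^dr^M.$$
By (1), the first term on the right is at most
$$C\ell\Big(\sum_jB_{n_j}\Big)^{1/2}\le C\ell\Big(\sum_{j\ge1}(j\ell)^{-1-\nu}\ell^{-1-\kappa+\varepsilon}\Big)^{1/2}\le C\ell^{-(\nu+\kappa-\varepsilon)/2}.$$
The second term is $O(r^{\nu+\kappa})$. By (1) and (A1), the degrees above $N$ contribute $O(N^{-\nu/2})=O(r^{(\nu+\kappa)/2})$. Hence
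$$|f(x)|^2\le Cr^{(1-\varepsilon)(\nu+\kappa-\varepsilon)}.$$
Since $\varepsilon$ is arbitrarily small, this and Section C.1 prove case 3. The proof of Theorem 2 is complete. ∎

#### D.4 Remaining proofs

Markov's inequality gives $1-c_n(\cos\theta)\le n^2\theta^2/2$, so
$$1-\psi(\theta)\le2\sum_nB_n\min(1,n^2\theta^2).\tag{23}$$

**Proof of Proposition 3.** The lower bounds follow from $V(X_r)\ge V(K_r)$. For the upper bounds, let $s=\min(\nu/2,2)$. Then $\sum B_nn^s<\infty$ by (A1). If $\|f\|_B\le1$, (23) gives
$$|f(y)-f(y')|^2\le2\{1-\psi(\theta(y,y'))\}\le C\,\theta(y,y')^s.$$
Take $M'>2M/s$. For small $r$, every such $f$ that vanishes on $X_r$ satisfies (17). Sections D.1–D.3 therefore apply. ∎

**Proof of Corollary 4.** Equation (4) is case 3 with the GEM parameters. If $\alpha>1/3$, then $\nu<2$, and (23) with (A1) gives $1-\psi(r)\le Cr^\nu$.

For the reverse bound, let $U$ be a small cap about $-x$ and take $y$ at distance $r$ from $x$. Then $y\in K_r$, and case 1 gives
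$$r^\nu/C\le V(K_r)\le\operatorname{Var}\{Z(x)-Z(y)\mid B\}=2\{1-\psi(r)\}.$$

Finally, the posterior given such a finite sample is absolutely continuous with respect to the prior (Porcu et al., 2021, Proposition 7). Every almost sure statement therefore transfers to it. ∎

## References

Bardos, C., Lebeau, G., and Rauch, J. (1992). "Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary." *SIAM Journal on Control and Optimization*, 30: 1024–1065.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Fattorini, H. O. and Russell, D. L. (1971). "Exact controllability theorems for linear parabolic equations in one space dimension." *Archive for Rational Mechanics and Analysis*, 43: 272–292.

Kawazu, K. and Kesten, H. (1984). "On birth and death processes in symmetric random environment." *Journal of Statistical Physics*, 37: 561–576.

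Lan, X., Marinucci, D., and Xiao, Y. (2018). "Strong local nondeterminism and exact modulus of continuity for spherical Gaussian fields." *Stochastic Processes and their Applications*, 128: 1294–1315. Theorem numbering as in arXiv:1603.03642.

Lu, T., Ma, C., and Xiao, Y. (2023). "Strong local nondeterminism and exact modulus of continuity for isotropic Gaussian random fields on compact two-point homogeneous spaces." *Journal of Theoretical Probability*, 36.

Luan, N. and Xiao, Y. (2012). "Spectral conditions for strong local nondeterminism and exact Hausdorff measure of ranges of Gaussian random fields." *Journal of Fourier Analysis and Applications*, 18: 118–145.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer.

Pitman, J. and Yor, M. (1997). "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator." *Annals of Probability*, 25: 855–900.

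Pitt, L. D. (1978). "Local times for Gaussian vector fields." *Indiana University Mathematics Journal*, 27: 309–330.

Porcu, E., Bissiri, P. G., Tagle, F., Soza, R., and Quintana, F. A. (2021). "Nonparametric Bayesian modeling and estimation of spatial correlation functions for global data." *Bayesian Analysis*, 16: 845–873.

Schoenberg, I. J. (1942). "Positive definite functions on spheres." *Duke Mathematical Journal*, 9: 96–108.

Stein, M. L. (2002). "The screening effect in kriging." *Annals of Statistics*, 30: 298–323.

Stein, M. L. (2011). "When does the screening effect hold?" *Annals of Statistics*, 39: 2795–2819.
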